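# Depth Three Breaks Nash Equilibria and Retraining in Adversarial Robustness Games

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear classifiers, the adversarial robustness game has a pure Nash equilibrium: standard training on one fixed perturbation of the data returns a robust model. We determine how far this extends to ReLU networks of unrestricted width with weight decay. With two layers and the logistic loss, it extends to every bounded distribution, up to any tolerance. At every depth $L\ge3$ it fails. We give a distribution on $\mathbb R^d$ whose min–max solution is robust to $\ell_\infty$ perturbations of size $\Theta(1/\log d)$. Yet minimizing the training objective on *any* distribution of adversarial examples gives a network that is defeated by perturbations of size $\tilde O(d^{-1/2})$. Hence no attack-and-retrain procedure produces a robust network in any round, and the two values of the game differ by a factor $\tilde\Omega(d^{1/L})$.

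## 1 INTRODUCTION

Adversarial training (AT) alternates between attacking a model and fitting the attacked data (Madry et al., 2018). Balcan, Pukdee, Ravikumar and Zhang (2023) analyzed it as best-response play in a zero-sum game, for a linear classifier with an $\ell_2$ penalty and conditionally independent features. They proved that the play can fail to converge. They also found a remedy: the game has a pure Nash equilibrium, and its classifier is robust. In their model, then, AT fails only because it trains on the wrong adversarial examples. They left neural networks as an open direction.

This raises a basic question. *For a neural network, do the right adversarial examples exist?* If they do, robustness can be stored in a data set and recovered by standard training, and AT can be repaired by choosing its examples better. If they do not, no amount of replay, damping or reweighting can help.

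We show that the answer depends on depth and changes between two layers and three. Throughout, the networks are fully connected, the widths are unrestricted, and the penalty is ordinary weight decay.

- **At depth three or more, the right examples need not exist.** On an explicit distribution, the minimizer of the robust objective has robust accuracy $1-o(1)$. However, every best response to every distribution of adversarial examples has asymptotically no smaller robust loss than the zero function. This holds even at a radius $\tilde\Omega(\sqrt d)$ times smaller than the training radius. If clean data are included in training, the standard accuracy is $1-o(1)$ and the robust accuracy is $o(1)$ (Theorems 2 and 3).
- **At depth two, they always exist.** The game has no duality gap. For the logistic loss and a large enough sample, one fixed perturbation per training point makes standard training nearly optimal for the robust objective (Theorem 4).

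The mechanism is redundancy. Our data contain many copies of a feature that takes two hidden layers to compute cheaply. A fixed attack cannot spoil most copies, so a vote over a few of them fits any fixed training distribution. An adversary who sees the model spoils exactly those few. The main difficulty is to prove that *no* network of small norm, however wide or deep, can draw on many copies at once. Theorem 1 proves this, and its bound is tight up to logarithmic factors on our data.

## 2 RELATED WORK

### 2.1 Adversarial Robustness

Pydi and Jog (2021) proved a minimax theorem for the 0–1 loss over unrestricted classifiers. Meunier et al. (2021) proved one when both players randomize. Bose et al. (2020) obtained equilibria for convex model classes. They suggested that neural networks should approximate these equilibria because an average of networks is a larger network, following Gidel et al. (2021). Our results show that under weight decay this reasoning is valid at depth two and invalid beyond it. Pinot et al. (2020) proved non-existence of pure equilibria when the adversary pays a penalty, and Farnia and Ozdaglar (2020) proved it for certain GANs. Our adversary pays no penalty, and we rule out robust best responses as well as equilibria.

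Ilyas et al. (2019) constructed "robust data sets" empirically, and Tsilivis et al. (2022) asked whether robustness can come from data alone. Experiments continue to find a gap between such data sets and AT (Crawford et al., 2026). Two negative results are closest to ours. Charles et al. (2019) showed that retraining can need exponentially many rounds when the learner returns a worst-case linear separator. Vardi et al. (2022) showed that gradient flow on certain clean data selects non-robust two-layer networks. Theorem 2 concerns the usual regularized learner and holds for all choices of adversarial examples at once, including infinite collections.

### 2.2 Weight Decay and Depth

Weight decay induces a convex penalty on two-layer networks of unrestricted width (Bengio et al., 2005; Neyshabur et al., 2015; Bach, 2017). Theorem 4 combines this fact with an entropically smoothed adversary, as in Meunier et al. (2021). Deeper networks show non-convex effects, such as nearly low-rank layers (Golowich et al., 2018) and a Lagrangian duality gap in standard training of deep linear networks with vector outputs (Wang et al., 2023).

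The proof of Theorem 1 borrows three ideas. These are Fourier expansions of neurons (Barron, 1993; Eldan and Shamir, 2016), stability to noise in a hidden layer (Arora et al., 2018), and the second-moment formula for Gaussian mixtures (Ingster and Suslina, 2003). Our feature is the inner product modulo two, the classical example separating depths two and three in threshold circuits (Hajnal et al., 1993). The contrast between fixed and adaptive attacks resembles the one for linear sketches (Hardt and Woodruff, 2013).

## 3 SETUP

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with bounded support, in which both labels have positive probability. A network of depth $L$ is
$$f_\theta(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L\in\mathbb R,$$
where $\sigma$ is the ReLU and the widths are arbitrary finite numbers. Biases are not penalized. We write
$$\|\theta\|^2=\sum_{l=1}^L\|W_l\|_F^2,\qquad \Pi(\theta)=\prod_{l=1}^L\|W_l\|_F .$$
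The AM–GM inequality gives
$$\|\theta\|^2\ge L\,\Pi(\theta)^{2/L}.\tag{1}$$
By homogeneity of $\sigma$, when $\Pi(\theta)>0$ the layers can be rescaled to give equality without changing $f_\theta$ or $\Pi(\theta)$.

**Assumption 1 (Loss).** The loss $\ell:\mathbb R\to[0,\infty)$ is convex, non-increasing and 1-Lipschitz. Also $\ell(0)\ge1/2$, and $\ell(u)\le e^{-u}$ for $u\ge0$.

The hinge and logistic losses both qualify. The robust loss and robust accuracy at radius $\rho$ are
$$R_\rho(f)=\mathbb E_{\mathcal D}\max_{\|\delta\|_\infty\le\rho}\ell(yf(x+\delta)),\qquad 
\operatorname{Acc}_\rho(f)=\mathbb P_{\mathcal D}\Big(\min_{\|\delta\|_\infty\le\rho}yf(x+\delta)>0\Big).$$
The zero function has robust loss $\ell(0)\le1$.

### 3.1 The Deep Adversarial Robustness Game

Fix a budget $\varepsilon$ and a weight decay $\lambda>0$. An *attack* is the law $Q$ of $(x+\delta,y)$, where $(x,y)\sim\mathcal D$ and $\delta$ is a random vector with $\|\delta\|_\infty\le\varepsilon$. It is *pure* if $\delta$ is a function of $(x,y)$. The adversary chooses $Q$ to maximize, and the defender chooses $\theta$ to minimize,
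$$U(Q,\theta)=\mathbb E_Q\,\ell(yf_\theta(x))+\frac\lambda2\|\theta\|^2 .$$
With $L=1$, no bias and the hinge loss, this is the payoff of Balcan et al. (2023). The robust objective and the two values of the game are
$$\bar U(\theta)=R_\varepsilon(f_\theta)+\frac\lambda2\|\theta\|^2,\qquad V^+=\inf_\theta\bar U(\theta),\qquad V^-=\sup_{\text{attacks }Q}\ \inf_\theta U(Q,\theta).$$

**Definition 1 (Approximate equilibrium).** An attack $Q$ and a network $\theta$ form an $\eta$-equilibrium if
$$\bar U(\theta)-\eta\le U(Q,\theta)\le\inf_{\theta'}U(Q,\theta')+\eta .$$

A Nash equilibrium is the case $\eta=0$. If an $\eta$-equilibrium exists, then $V^+-V^-\le2\eta$.

### 3.2 Adversarial Training as Retraining

Let $\mathcal A=\{(x+\delta,y):(x,y)\in\operatorname{supp}\mathcal D,\ \|\delta\|_\infty\le\varepsilon\}$ be the set of all adversarial examples, including the clean ones.

**Definition 2 (Retraining scheme).** A *training distribution* is any probability measure $Q$ on $\mathcal A$. A network $\theta$ is a *near-best response* to $Q$ if $U(Q,\theta)\le2\inf_{\theta'}U(Q,\theta')$. A *retraining scheme* chooses a training distribution in each round, by any rule, and returns a near-best response to it.

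The rule may depend on $\mathcal D$ and on all earlier models, and it may reweight the examples. Alternating best response is one retraining scheme. Others train on all past attacks, on a mixture of clean and attacked data, on random perturbations, or on a data set optimized offline.

## 4 NON-EXISTENCE OF EQUILIBRIA BEYOND DEPTH TWO

In this section $L\ge3$ is fixed and $d$ is a sufficiently large power of two. The constants $C,c>0$ depend only on $L$, and $o(1)$ refers to $d\to\infty$. Let $r$ be the power of two with $4\log_2d\le r<8\log_2d$, and put
$$m=\frac d{2r},\qquad \varepsilon=\frac1{4r}.$$

**Definition 3 (Data distribution with redundant deep features).** For $(u,v)\in\{-1,1\}^r\times\{-1,1\}^r$, let $\chi(u,v)=(-1)^{|\{i:u_i=v_i=1\}|}$. Let $\nu_y$ be uniform on $\{\chi=y\}$. The distribution $\mathcal D$ is generated as follows.

1. The label $y$ is uniform on $\{-1,1\}$.
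2. Given $y$, the blocks $z_1,\dots,z_m\in\{-1,1\}^{2r}$ are independent with law $\nu_y$.
3. The input is $x=Hz$, where $H$ is an orthogonal Hadamard matrix with entries $\pm d^{-1/2}$.

Each block determines the label. The matrix $H$ makes the blocks share the adversary's budget. We need two facts about this distribution, both proved in Appendix A. The first is that the two block laws have almost the same characteristic function.

**Lemma 1 (The feature is hidden from linear projections).** For all $\xi\in\mathbb R^{2r}$,
$$\big|\mathbb E_{\nu_+}e^{i\xi^\top z}-\mathbb E_{\nu_-}e^{i\xi^\top z}\big|\le3d^{-2}.$$

The second is that three layers can compute the feature and take a vote.

**Lemma 2 (Voting networks).** There are functions $\varphi_1,\dots,\varphi_m:\mathbb R^d\to[-1,1]$ with the following properties.

1. For every $(x,y)\in\mathcal A$, we have $\frac1m\sum_jy\varphi_j(x)\ge\frac12$.
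2. For every list $j_1,\dots,j_t$ and every $M>0$, the function $\frac Mt\sum_a\varphi_{j_a}$ is computed by a depth-$L$ network with $\|\theta\|^2\le L(6Mr^2\sqrt t)^{2/L}$.

A vote over $t$ blocks therefore costs a factor $\sqrt t$ in $\Pi$. Our main technical result says that this cost cannot be avoided.

**Theorem 1 (A network of small norm reads few blocks).** Let $\nu_+,\nu_-$ be any distributions on the centered Euclidean ball of radius $B$ whose characteristic functions differ by at most $\gamma$ everywhere. Let $f_\theta$ be a network of any depth at least two and any widths, whose input consists of $m$ blocks. For each $k\in\{1,\dots,m\}$ there is a set $S$ of $k$ blocks with the following property.

Let $Z$ and $Z'$ each have independent blocks, each block with law $\nu_+$ or $\nu_-$. Suppose that $Z_j$ and $Z'_j$ have the same law for $j\in S$. Then every 1-Lipschitz $g:\mathbb R\to[0,1]$ satisfies
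$$\big|\mathbb E\,g(f_\theta(Z))-\mathbb E\,g(f_\theta(Z'))\big|\le\frac{4B\,\Pi(\theta)}{\sqrt k}+m\gamma .$$

The proof is in Appendix B. We take $S$ to be the blocks with the largest first-layer weights, and we add a little Gaussian noise to the output of each first-layer neuron. The noisy layer retains almost no information about the labels of the blocks outside $S$. Meanwhile the output barely changes, because the response of the second layer to isotropic noise is controlled by $\|W_2\|_F$ at every width.

An adversary can now resample the blocks in $S$ from the opposite class. The network then responds as if the whole input came from that class. Appendix C bounds the size of this perturbation and deduces the following.

**Corollary 1 (Small norm implies vulnerability).** For the distribution of Definition 3, every network and every $\rho\in(0,\varepsilon]$ satisfy
$$R_\rho(f_\theta)\ge\ell(0)-\zeta,\qquad \operatorname{Acc}_\rho(f_\theta)\le2R_0(f_\theta)+2\zeta,\tag{2}$$
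where $\zeta=C(1+\Pi(\theta))\log^2d\,/(\rho\sqrt d)$.

We now show that standard training always chooses a small norm. Unless stated otherwise, we assume
$$\exp(-d^{1/4})\le\lambda\le d^{-1/2},\qquad\text{and write }\Lambda=\log(1/\lambda).$$

**Theorem 2 (No best response is robust).** Let the data follow Definition 3. Let $Q$ be any training distribution, and let $\theta$ be any near-best response to it.

1. The training objective is small: $\inf_{\theta'}U(Q,\theta')\le C\lambda(\Lambda^3\log^4d)^{1/L}=o(1)$.
2. For every $\rho\in(0,\varepsilon]$, the bounds (2) hold with
$$\zeta=\frac{C\Lambda^{3/2}\log^4d}{\rho\sqrt d}.$$
In particular, $R_\varepsilon(f_\theta)\ge\ell(0)-o(1)$.
3. If $Q\ge\alpha\mathcal D$ for a constant $\alpha>0$, then $\operatorname{Acc}_0(f_\theta)=1-o(1)$ and $\operatorname{Acc}_\rho(f_\theta)\le2\zeta+o(1)$.
4. If $\ell$ is the hinge loss and $Q$ is supported on $n$ points, then for every $\lambda>0$ the bounds (2) hold with $\zeta=C\sqrt{\log(2n)}\,\log^4d\,/(\rho\sqrt d)$.

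*Proof.* Draw $j_1,\dots,j_t$ independently and uniformly from $\{1,\dots,m\}$, and let $h=\frac1t\sum_a\varphi_{j_a}$. For each fixed $(x,y)\in\mathcal A$, Lemma 2 and Hoeffding's inequality give
$$\mathbb P\big(yh(x)<1/4\big)\le e^{-t/32}.\tag{3}$$
Take $M=4\Lambda$ and $t=\lceil96\Lambda\rceil$. Since $\ell(-M)\le1+M$, averaging over the indices gives
$$\mathbb E\,\mathbb E_Q\,\ell(yMh(x))\le e^{-\Lambda}+(1+4\Lambda)e^{-3\Lambda}\le2\lambda .$$
Some choice of indices attains this bound. Since $6Mr^2\sqrt t\le240r^2\Lambda^{3/2}$, Lemma 2 yields
$$\inf_{\theta'}U(Q,\theta')\le2\lambda+\frac{\lambda L}2\big(240r^2\Lambda^{3/2}\big)^{2/L}.$$
This proves part 1.

By (1), a near-best response satisfies $\frac{\lambda L}2\Pi(\theta)^{2/L}\le2\inf_{\theta'}U(Q,\theta')$. Hence $\Pi(\theta)\le C\Lambda^{3/2}\log^2d$, and Corollary 1 gives part 2. At $\rho=\varepsilon$ we have $\zeta\le Cd^{-1/8}\log^5d=o(1)$.

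For part 3, we have $R_0(f_\theta)\le U(Q,\theta)/\alpha=o(1)$. Now use (2) and $1-\operatorname{Acc}_0\le2R_0$.

For part 4, take $t=\lceil32\log(2n)\rceil$. By (3) and a union bound, some $h$ has margin at least $1/4$ on all $n$ points. Then $4h$ has zero hinge loss on $Q$. Comparing objectives gives $\Pi(\theta)\le2^{L/2}\cdot24r^2\sqrt t$ for every $\lambda>0$, and Corollary 1 applies. ∎

For example, take $\lambda=1/d$. Training may use any perturbations of size $\varepsilon=\Theta(1/\log d)$, yet $\zeta=o(1)$ already at $\rho=d^{-1/2}\log^6d$. Part 4 shows that sending $\lambda$ to zero does not help for the hinge loss, unless the number of adversarial examples is $\exp(\tilde\Omega(d))$.

The failure is not due to a lack of capacity or to excessive regularization. With the same networks and the same $\lambda$, the min–max solution is robust.

**Theorem 3 (The min–max solution is robust, and no equilibrium exists).** For the distribution of Definition 3,
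$$c\lambda\Big(\frac d{\log^6d}\Big)^{1/L}\le V^+\le C\lambda\big(d\Lambda^2\log^3d\big)^{1/L}=o(1),\qquad V^-\le C\Big(\frac{\Lambda^3\log^{10}d}d\Big)^{1/L}V^+ .$$
Every network with $\bar U(\theta)\le2V^+$ has $\operatorname{Acc}_\varepsilon(f_\theta)=1-o(1)$. There is no $\eta$-equilibrium with $\eta\le V^+/3$, even with a randomized attack.

*Proof.* By Lemma 2, the full vote $\frac{2\Lambda}m\sum_j\varphi_j$ has margin at least $\Lambda$ on $\mathcal A$. Its robust loss is therefore at most $\lambda$, and
$$V^+\le\lambda+\frac{\lambda L}2\big(12\Lambda r^2\sqrt m\big)^{2/L}.$$
This is the stated upper bound. It is $o(1)$ because $L\ge3$ and $\lambda\le d^{-1/2}$. The accuracy claim follows from $1-\operatorname{Acc}_\varepsilon\le2R_\varepsilon$.

For the lower bound it now suffices to consider networks with $R_\varepsilon(f_\theta)\le1/4$. For these, Corollary 1 at $\rho=\varepsilon$ forces $\zeta\ge1/4$. Together with (1), this gives
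$$\Pi(\theta)\ge\frac{c\sqrt d}{\log^3d},\qquad \frac\lambda2\|\theta\|^2\ge c\lambda\Big(\frac d{\log^6d}\Big)^{1/L}.\tag{4}$$
Every attack is a training distribution, so part 1 of Theorem 2 bounds $V^-$ as claimed. Since $\Lambda^3\le d^{3/4}$, we get $V^-=o(V^+)$. Thus $V^+-V^->2V^+/3$. ∎

**Corollary 2 (Every retraining scheme fails).** For the distribution of Definition 3, every network returned by any retraining scheme has robust loss at least $\ell(0)-o(1)$. Under alternating best response, with any tie-breaking, consecutive trained models satisfy
$$\sup_{(x,y)\in\mathcal A}|f_{t+1}(x)-f_t(x)|\ge\ell(0)-o(1).$$

*Proof.* The first claim is part 2 of Theorem 2. Let $Q$ be an optimal attack on $f_t$. On $Q$, the loss of $f_t$ is at least $\ell(0)-o(1)$, while the loss of $f_{t+1}$ is $o(1)$. The second claim follows because $\ell$ is 1-Lipschitz. ∎

Once the attack is frozen, a robust network is not protected by a substantial barrier in the objective either.

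**Corollary 3 (Vanishing barrier).** Let $R_\varepsilon(f_\theta)\le1/4$, let $Q$ be a training distribution, and let $\theta'$ be a near-best response to $Q$. After padding both networks with inactive neurons, there is a continuous path from $\theta$ to $\theta'$ along which $U(Q,\cdot)\le(1+o(1))\,U(Q,\theta)$.

*Proof.* Multiplying each $W_l$ by $a^{1/L}$ and each $b_l$ by $a^{l/L}$ multiplies the output by $a$. Place the two networks in parallel, scaled by $1-a$ and $a$, and let $a$ run from $0$ to $1$. By convexity of $\ell$, the objective never exceeds $U(Q,\theta)+U(Q,\theta')$. By (4) and part 1 of Theorem 2, the second term is $o(U(Q,\theta))$. ∎

Theorems 2 and 3 also hold for any fixed hidden widths of at least $d$, since the voting networks we need fit within those widths. Moreover, Lemma 2 uses only $\|\delta\|_2\le\varepsilon\sqrt d$, while our attack is small in $\ell_\infty$. So the theorems hold for every $\ell_p$ threat with $p\in[2,\infty]$, with all radii multiplied by $d^{1/p}$.

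## 5 EQUILIBRIA AT DEPTH TWO

We now show that the condition $L\ge3$ is necessary. In this section $\mathcal D$, $\varepsilon$ and $\lambda$ are arbitrary.

**Theorem 4 (Two-layer networks can be made robust by data alone).** Let $L=2$ and $\eta>0$. There is an attack $Q^*$ such that the following hold whenever training distributions $Q_n$ converge weakly to $Q^*$.

1. $\liminf_n\inf_\theta U(Q_n,\theta)\ge V^+-\eta$. Since $\eta$ is arbitrary, $V^-=V^+$.
2. If $\ell$ is strictly convex and $U(Q_n,\theta_n)-\inf_\theta U(Q_n,\theta)\to0$, then $\limsup_n\bar U(\theta_n)\le V^++\eta$.

*Proof.* Let $X$ be a closed box containing all inputs in $\mathcal A$. For $f\in C(X)$, let $\Omega(f)$ be the infimum of $\liminf_n\frac12\|\theta_n\|^2$ over sequences with $f_{\theta_n}\to f$ uniformly. The function $\Omega$ is lower semicontinuous. Replacing networks by $C(X)$, and $\frac12\|\theta\|^2$ by $\Omega$, changes none of our infima.

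Since $\|W_1\|_F\|W_2\|_F\le\frac12\|\theta\|^2$, every $f$ is $\Omega(f)$-Lipschitz. Also $\Omega$ is convex. To see this, join the hidden layers of $\theta$ and $\theta'$, scale their parameters $(W_1,b_1,W_2)$ by $\sqrt a$ and $\sqrt{1-a}$ respectively, and take the corresponding convex combination of the output biases. The result computes $af_\theta+(1-a)f_{\theta'}$ and has squared norm $a\|\theta\|^2+(1-a)\|\theta'\|^2$.

*Construction of the attack.* Let $N$ be a finite subset of $[-\varepsilon,\varepsilon]^d$ that is a Euclidean $(\lambda\eta/2)$-net of it. Choose $\beta>0$ with $\beta^{-1}\log|N|\le\eta/2$, and define
$$F(f)=\mathbb E_{\mathcal D}\,\frac1\beta\log\Big(\frac1{|N|}\sum_{\delta\in N}e^{\beta\ell(yf(x+\delta))}\Big).$$
Then $0\le F\le R_\varepsilon$, and
$$R_\varepsilon(f)\le F(f)+\eta\quad\text{whenever }\lambda\Omega(f)\le1.\tag{5}$$
The sublevel sets of $F+\lambda\Omega$ are uniformly Lipschitz. They are uniformly bounded because both labels occur and $\ell(u)\to\infty$ as $u\to-\infty$. By Arzelà–Ascoli, a minimizer $f^*$ exists. Comparison with $f=0$ gives $\lambda\Omega(f^*)\le1$, so
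$$V^+-\eta\le F(f^*)+\lambda\Omega(f^*)\le V^+.\tag{6}$$
Let $Q^*$ perturb $(x,y)$ by $\delta\in N$ with probability proportional to $e^{\beta\ell(yf^*(x+\delta))}$. Write $\mathcal L(f)=\mathbb E_{Q^*}\ell(yf(x))$.

We claim that $f^*$ minimizes $\mathcal L+\lambda\Omega$. Fix $f$ with $\Omega(f)<\infty$. Using convexity of $\ell$ and then differentiating the log-sum-exp gives, as $a\downarrow0$,
$$F((1-a)f^*+af)\le F(f^*)+a\big(\mathcal L(f)-\mathcal L(f^*)\big)+o(a).$$
The claim follows from optimality of $f^*$ and convexity of $\Omega$. In addition $\mathcal L(f^*)\ge F(f^*)$, because the difference is $\beta^{-1}$ times an expected relative entropy. By (6), the minimum of $\mathcal L+\lambda\Omega$ is at least $V^+-\eta$.

*Passing to the limit.* Let $\theta_n$ be asymptotically optimal for $Q_n$. By the same compactness argument, every subsequence has a further subsequence along which $f_{\theta_n}\to f$ uniformly and $\frac12\|\theta_n\|^2\to\omega\ge\Omega(f)$. Along it,
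$$U(Q_n,\theta_n)\to\mathcal L(f)+\lambda\omega .$$
Comparison with each fixed network shows that this limit is at most $\min(\mathcal L+\lambda\Omega)$. Hence $\omega=\Omega(f)$ and $f$ is a minimizer. This proves part 1.

If $\ell$ is strictly convex, then $f=f^*$ almost surely under $Q^*$, since otherwise their midpoint would do better. Thus $\Omega(f)=\Omega(f^*)$. Every $\delta\in N$ has positive conditional probability, so $F(f)=F(f^*)$ as well. By (5) and (6),
$$\lim\bar U(\theta_n)=R_\varepsilon(f)+\lambda\Omega(f)\le V^++\eta.\qquad∎$$

Two choices of $Q_n$ are of interest. First, draw $n$ training points and perturb each one once according to $Q^*$. The empirical distributions converge weakly to $Q^*$ almost surely, so one fixed adversarial example per point suffices as $n\to\infty$.

Second, suppose $\mathcal D$ has no atoms. Partition its support into small cells of constant label, and split each cell among the perturbations in $N$ in the proportions given by $Q^*$. These pure attacks converge to $Q^*$ as the cells shrink. So pure $\eta$-equilibria exist for every $\eta>0$.

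### 5.1 Restoring Equilibria at Every Depth

The proof used only that $\Omega$ is convex, vanishes at zero, and bounds the Lipschitz constant. The $\ell_1$ path norm, which sums the absolute products of weights over all input–output paths, induces such a penalty at every depth (Neyshabur et al., 2015). Convexity again follows by placing networks in parallel. Theorem 4 therefore holds for all $L\ge2$ when the path norm replaces $\frac12\|\theta\|^2$. The failure in Section 4 comes from combining depth with weight decay.

## 6 DISCUSSION

For linear and two-layer models, the robust solution is essentially a best response to a suitable attack. For deeper networks with weight decay, it can be polynomially far from a best response to every attack. Directly minimizing the robust objective, which Balcan et al. (2023) call optimal adversarial training, still succeeds on our distribution. Seeking an equilibrium does not. The two goals agree in the linear game and separate at depth three.

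Our results concern near-global minimizers over fully connected networks. We do not show that stochastic gradient descent finds either the robust or the non-robust solution, and Corollary 3 does not exclude shallow local minima. The negative result does not cover ensembles of retrained models, or training points far outside the threat set. When the training distribution omits clean data, its unconditional conclusion concerns robust loss rather than robust accuracy. Theorem 4 gives no rate in $n$.

Practical AT takes only a few gradient steps between attacks, so it is not a retraining scheme. On our distribution this is essential: any procedure that trains its network to near-optimality on fixed adversarial examples ends with a non-robust model. How many steps per attack can safely be taken remains open.

## A PROPERTIES OF THE DATA DISTRIBUTION

*Proof of Lemma 1.* Under the uniform measure on the cube, $\mathbb E[\chi(z)e^{i\xi^\top z}]$ factors over the $r$ pairs $(u_i,v_i)$. For some unit complex numbers $a,b$, each factor has modulus
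$$\frac{|1+a+b-ab|}4\le\frac{|1+a|+|1-a|}4\le\frac1{\sqrt2}.$$
Hence $|\mathbb E[\chi(z)e^{i\xi^\top z}]|\le2^{-r/2}$. Also $\mathbb E\chi=2^{-r}$, so $\nu_y$ has density $(1+y\chi)/(1+y2^{-r})$ with respect to the uniform measure. The density of $\nu_+-\nu_-$ is then $2(\chi-2^{-r})/(1-4^{-r})$. Its Fourier transform is bounded by
$$\frac{2(2^{-r/2}+2^{-r})}{1-4^{-r}}\le3\cdot2^{-r/2}\le3d^{-2}.\qquad∎$$

*Proof of Lemma 2.* Let $\psi$ interpolate $(-1)^s$ linearly between the integers $s=0,\dots,r$, and let it be constant on each side of $[0,r]$. It is 2-Lipschitz, takes values in $[-1,1]$, and has the form
$$\psi(s)=1+\sum_{i=0}^rc_i\,\sigma(s-i),\qquad|c_i|\le4.$$
Define
$$\varphi(u,v)=\psi\Big(\frac12\sum_{i=1}^r\sigma(u_i+v_i)\Big).$$
Then $\varphi=\chi$ on the cube, and $|\varphi(z)-\varphi(z')|\le\|z-z'\|_1$. Let $\varphi_j(x)$ be $\varphi$ applied to block $j$ of $H^\top x$.

At a clean point, $y\varphi_j(x)=1$ for all $j$. For $\|\delta\|_2\le\varepsilon\sqrt d$ we have $\|H^\top\delta\|_1\le d\varepsilon$, so
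$$\frac1m\sum_jy\varphi_j(x+\delta)\ge1-\frac{d\varepsilon}m=\frac12 .$$
This proves part 1.

The three weight matrices of $\varphi_j$ have Frobenius norms $\sqrt{2r}$, $\frac12\sqrt{r(r+1)}$ and at most $4\sqrt{r+1}$. Their product is at most $6r^2$. Placing $t$ such networks in parallel, each with output coefficient $M/t$, multiplies these norms by $\sqrt t$, $\sqrt t$ and $M/\sqrt t$. Thus $\Pi\le6Mr^2\sqrt t$.

The output $s$ lies in $[-M,M]$, where $s=\sigma(s+M)-M$. We can therefore add $L-3$ layers of width one and weight one without changing the function or $\Pi$. Rescaling to equality in (1) proves part 2. ∎

## B A NETWORK OF SMALL NORM READS FEW BLOCKS

Let $\nu_\pm$, $B$ and $\gamma$ be as in Theorem 1, and put $\mu=\nu_+-\nu_-$. We first show that a product of neurons cannot distinguish the two laws.

**Lemma 3.** Let $h_1,\dots,h_q:\mathbb R\to\mathbb R$ be 1-Lipschitz with $h_a(0)=0$. For any vectors $w_1,\dots,w_q$,
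$$\Big|\int\prod_{a=1}^qh_a(w_a^\top z)\,d\mu(z)\Big|\le\gamma\prod_{a=1}^q\big(2B\|w_a\|_2\big).$$

*Proof.* We may assume that every $w_a\ne0$. Consider one factor $h(w^\top z)$ and put $A=B\|w\|_2$. Extend $h$ from $[-A,A]$ by reflection to a 1-Lipschitz function of period $4A$. Let $c_n$ be its Fourier coefficient at frequency $\pi n/(2A)$.

Since $|h(s)|\le|s|$ on $[-A,A]$, we have $|c_0|\le A/2$. Parseval's identity for the derivative gives $\sum_n(\pi n/2A)^2|c_n|^2\le1$. By Cauchy–Schwarz,
$$\sum_n|c_n|\le\frac A2+\frac{2A}\pi\Big(\sum_{n\ne0}\frac1{n^2}\Big)^{1/2}=\frac A2+\frac{2A}{\sqrt3}\le2A .$$
On the ball of radius $B$, the product is therefore an absolutely convergent combination of functions $e^{i\xi^\top z}$. The absolute values of its coefficients sum to at most $\prod_a2B\|w_a\|_2$. The integral of each such function against $\mu$ has modulus at most $\gamma$. ∎

Next we pass from products of neurons to an entire noisy layer. The width does not enter the bound.

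**Lemma 4.** Let $V$ be a matrix with any number of rows, and let $b$ be any bias vector. Let $\xi\sim\mathcal N(0,s^2I)$ be independent of $z$, where $s>0$ and $s\ge2B\|V\|_F$. The laws of $\sigma(Vz+b)+\xi$ under $z\sim\nu_+$ and $z\sim\nu_-$ have total variation distance at most $\gamma$.

*Proof.* Subtracting a constant vector does not change total variation, so consider $\Delta(z)=\sigma(Vz+b)-\sigma(b)$. Its coordinates have the form $\Delta_i(z)=h_i(v_i^\top z)$ of Lemma 3, where $v_i$ is row $i$ of $V$.

The density of $\mathcal N(\Delta(z),s^2I)$ relative to $\mathcal N(0,s^2I)$ is
$$K_z(\xi)=\exp\Big(\frac{\langle\Delta(z),\xi\rangle}{s^2}-\frac{\|\Delta(z)\|_2^2}{2s^2}\Big),$$
and $\mathbb E_\xi[K_zK_{z'}]=\exp(\langle\Delta(z),\Delta(z')\rangle/s^2)$. Let $\tau$ be the total variation distance, so that $2\tau=\mathbb E_\xi|\int K_z\,d\mu(z)|$. By Cauchy–Schwarz,
$$
\begin{aligned}
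4\tau^2&\le\iint\exp\Big(\frac{\langle\Delta(z),\Delta(z')\rangle}{s^2}\Big)d\mu(z)\,d\mu(z')\\
&=\sum_{q\ge0}\frac1{q!\,s^{2q}}\sum_{i_1,\dots,i_q}\Big(\int\Delta_{i_1}\cdots\Delta_{i_q}\,d\mu\Big)^2\\
&\le\gamma^2\sum_{q\ge0}\frac1{q!}\Big(\frac{4B^2\|V\|_F^2}{s^2}\Big)^q\le e\gamma^2 .
\end{aligned}
$$
The expansion is valid because $\Delta$ is bounded on the support of $\mu$, and the last line uses Lemma 3. Hence $\tau\le\gamma$. ∎

*Proof of Theorem 1.* We may assume $W_1\ne0$. Split $W_1=[V_1\ \cdots\ V_m]$ by input blocks, and let $S$ index the $k$ largest values of $\|V_j\|_F$. For $j\notin S$ we have $\|V_j\|_F\le\|W_1\|_F/\sqrt k$. Put
$$s=\frac{2B\|W_1\|_F}{\sqrt k},\qquad a(z)=\sigma(W_1z+b_1),$$
and let $\xi\sim\mathcal N(0,s^2I)$ be independent of the input.

Change the law of $Z$ into that of $Z'$ one block at a time. Only blocks $j\notin S$ need changing. Conditionally on the other blocks, the first hidden layer equals $\sigma(V_jz_j+b)$ for a fixed vector $b$. By Lemma 4, each step changes the law of the noisy layer by at most $\gamma$ in total variation. Therefore
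$$\operatorname{TV}\big(a(Z)+\xi,\ a(Z')+\xi\big)\le m\gamma.\tag{7}$$

Write $f_\theta(z)=G(W_2a(z))$, where $G$ is the rest of the network. Its Lipschitz constant is at most $\prod_{l\ge3}\|W_l\|_F$. Since $\mathbb E\|W_2\xi\|_2\le s\|W_2\|_F$, every $z$ satisfies
$$\mathbb E_\xi\big|G(W_2(a(z)+\xi))-f_\theta(z)\big|\le\frac{2B\,\Pi(\theta)}{\sqrt k}.\tag{8}$$
Apply (8) once for $Z$ and once for $Z'$, using that $g$ is 1-Lipschitz. Apply (7) to the $[0,1]$-valued function $v\mapsto g(G(W_2v))$. Adding the three errors gives the theorem. ∎

## C SMALL NORM IMPLIES VULNERABILITY

*Proof of Corollary 1.* Put
$$k=\Big\lfloor\frac{\rho^2d}{81r^2\log d}\Big\rfloor\le m.$$
If $k=0$, then $\zeta\ge1$ for a suitable $C$ and both claims are trivial. Assume $k\ge1$.

As a function of $z$, the network has first matrix $W_1H$, so $\Pi(\theta)$ is unchanged. Let $S$ be given by Theorem 1 with $B=\sqrt{2r}$ and, by Lemma 1, $\gamma=3d^{-2}$. Given $(x,y)\sim\mathcal D$, replace the blocks in $S$ by independent samples from $\nu_{-y}$, and call the new input $\tilde x$.

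*Size of the perturbation.* Condition on $y$. Each coordinate of $\tilde x-x$ is a sum of $k$ independent terms, each in $[-4r/\sqrt d,\,4r/\sqrt d]$. Since $u=\sin(\pi u/2)$ for $u=\pm1$, Lemma 1 shows that the means of $\nu_+$ and $\nu_-$ differ by at most $\gamma$ in each coordinate. So each coordinate of $\tilde x-x$ has mean at most $\gamma\sqrt d$ in absolute value.

By Hoeffding's inequality, a coordinate deviates from its mean by more than $8r\sqrt{k\log d/d}$ with probability at most $2d^{-2}$. Hence, with probability at least $1-2/d$,
$$\|\tilde x-x\|_\infty\le9r\sqrt{\frac{k\log d}d}\le\rho.\tag{9}$$

*Effect of the perturbation.* Given $y$, the blocks of $\tilde x$ in $S$ have the same law as those of a clean input with label $-y$. Apply Theorem 1 to $u\mapsto g(yu)$ and average over the uniform label. For every 1-Lipschitz $g:\mathbb R\to[0,1]$,
$$\big|\mathbb E\,g(yf_\theta(\tilde x))-\mathbb E\,g(-yf_\theta(x))\big|\le\kappa:=6\,\Pi(\theta)\sqrt{r/k}+1/d.\tag{10}$$
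Our choice of $k$ and $r=\Theta(\log d)$ give $\kappa+2/d\le\zeta$.

*Robust loss.* Let $\ell'$ be a subgradient of $\ell$ at $0$, and let $g_1(u)$ be $\ell(0)+\ell'u$ clipped to $[0,2\ell(0)]$. Then $g_1\le\ell$, $0\le g_1\le2$, and $g_1(u)+g_1(-u)=2\ell(0)$. The adversary can use either $x$ or, when (9) holds, $\tilde x$. Applying (10) to $g_1/2$ gives
$$R_\rho(f_\theta)\ge\frac12\,\mathbb E\big[g_1(yf_\theta(x))+g_1(yf_\theta(\tilde x))\big]-\frac2d\ge\ell(0)-\kappa-\frac2d\ge\ell(0)-\zeta .$$

*Robust accuracy.* Let $g_2(u)$ be $\frac12+u$ clipped to $[0,\frac12]$. Then $\mathbf 1\{u>0\}\le2g_2(u)$, and $g_2(-u)\le\ell(u)$ by Assumption 1. By (9) and (10),
$$\operatorname{Acc}_\rho(f_\theta)\le2\,\mathbb E\,g_2(yf_\theta(\tilde x))+\frac2d\le2R_0(f_\theta)+2\kappa+\frac2d\le2R_0(f_\theta)+2\zeta.\qquad∎$$
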